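# The Price of Memory in Mixed Vertex-Edge Processes: A Crossing Inequality and the Optimal Performance-Complexity Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine how quickly a random walk on a two-dimensional network can mix when only $k$ nodes have memory. The walks considered are finite irreducible Markov chains with nearest-neighbor moves and a uniform stationary distribution on the nodes. They need not be reversible. On the $n\times n$ grid and torus, the optimal mixing time is $\Theta(\min\{n^{4/3},\,n^2/\sqrt k\})$ for all $0\le k\le n^2$. The lower bound allows arbitrarily many states at the $k$ nodes, while the matching construction remembers only the last edge. If all nodes may carry memory but only $k$ may route according to it, the optimum on the torus is $\Theta(\min\{n^{4/3},\,n^{3/2}/k^{1/4}\})$, for $n$ a power of two. Both lower bounds come from a crossing inequality that holds on every orientable surface of fixed genus. It also shows that an $N$-node graph supporting a doubly stochastic chain with relaxation time $\tau\le cN^{2/3}$ has crossing number $\Omega(N^2/\tau^2)$.

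## I. INTRODUCTION

Many algorithms for averaging and inference in large networks are linear iterations with a stochastic weight matrix. Their running time is governed by the mixing of a Markov chain, and their cost depends on how many values each node must keep.

Moallemi and Van Roy [2] distinguished *vertex processes*, whose state is a node, from *edge processes*, whose state is the last edge traversed. The additional memory lets a walk hold its direction. Zhang and Dai [1] introduced mixed vertex-edge processes as a model of structured variational inference, and asked how performance trades against complexity between these extremes. They studied one family of transition rules. We consider the design problem behind their question: if only $k$ nodes may have memory, and their locations and all transition probabilities are chosen optimally, how fast can the process mix?

On the $n\times n$ torus, reversible vertex processes need order $n^2$ steps [8]. Lifted chains with memory throughout the network reach order $n$ [3]–[5], and [6], [7] study the size and the limitations of such lifts. The conductance bound for lifts [4] gives only $\Omega(n)$ here, whatever the value of $k$. For memoryless walks that are translation invariant, Chatterjee [9] showed that the best relaxation time has order $n^{4/3}$. A corresponding exponent is known for regular steady planar flows [10]. To our knowledge, the dependence on $k$ has not been determined before.

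We show that the optimal mixing time is
$$\Theta\big(\min\{n^{4/3},\ n^2/\sqrt k\}\big).$$
Thus the first $n^{4/3}$ memory nodes gain at most a constant factor, and mixing in diameter time requires memory at a positive fraction of the nodes. We also treat a more generous model, in which the walk carries a header everywhere but only $k$ nodes route according to it. On tori whose side is a power of two, the optimum is then $\Theta(\min\{n^{4/3},n^{3/2}/k^{1/4}\})$.

The lower bounds rest on two observations. First, fast mixing produces two families of trajectories that must cross each other. Second, at memoryless nodes the current of any large family is nearly parallel to the stationary current, so little net crossing takes place there. The remaining crossings must occur at memory nodes. Crossing arguments have been used before for bisection width [11] and for reversible eigenvalues [12]. Our use of a forward and a backward martingale follows an idea of Lyons and Zheng [13].

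Section II defines the models. Section III proves the crossing inequality. Section IV gives the constructions and the two tradeoffs, and Section V concludes.

## II. MIXED PROCESSES AND PROBLEM FORMULATION

### A. Vertex, Edge and Mixed Processes

Let $G=(V,E)$ be a connected simple graph with $N$ nodes. A *lift* on $G$ is an irreducible Markov chain $P$ on a finite set of at least two states. Each state has a position in $V$, and each transition either keeps the position or moves it along one edge. Write $\pi$ for the stationary distribution, and $\pi(x)$ for the total mass of the states at node $x$. The lift is *uniform* if $\pi(x)=1/N$ for all $x$.

We use two measures of complexity.

- A *memory node* is a node with more than one state.
- A *steering node* is a node where the law of the next position depends on the state.

Every steering node is a memory node. A vertex process has neither. A process that consults the last edge only at $k$ nodes is a lift with at most $k$ memory nodes. Indeed, the states at any other node can be merged, and merging does not increase either of the convergence times defined below.

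### B. Convergence Measures

Let $t_{\rm mix}$ be the first time at which the total variation distance to $\pi$ is at most $1/8$ from every state. Following [9], the *relaxation time* $\tau$ is the least constant such that $\|f\|\le\tau\|(I-P)f\|$ for all mean-zero $f\in L^2(\pi)$. Clearly $\tau\ge1/2$, and [9, Theorem 1.4] gives
$$\tau\le C\,t_{\rm mix}.\tag{1}$$
Throughout, $c,C$ denote positive absolute constants, and $C_g$ depends only on $g$. Every mean-zero $h$ equals $(I-P)f$ for some mean-zero $f$, so telescoping yields
$$\Big\|\frac1m\sum_{i=0}^{m-1}P^ih\Big\|\le\frac{2\tau}{m}\|h\|.\tag{2}$$

*Remark:* We use no theorem of [1]. Its $O(n^{3/2})$ bound for the edge process with a constant turning probability $p\le1/3$ to each side cannot hold. Successive directions satisfy $\mathbb E[d_{i+1}\mid d_i]=(1-2p)d_i$, so the mean square displacement after $j$ steps is at most $j/p$. Hence $t_{\rm mix}=\Omega(pn^2)$.

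### C. Routed Chains

A small extension also covers graphs drawn with crossings. In a *routed chain*, each possible transition has a *route*, which is a simple path of $G$ joining the two positions. Lifts are the routed chains whose routes have at most one edge.

A node is a *transit node* if it is an inner vertex of some route. It is *plain* if it has exactly one state and is not a transit node. The *load* $\ell(x)$ is the stationary probability that the route of a transition contains $x$. Put $\ell_*=\max_x\ell(x)$. Always $\pi(x)\le\ell(x)$, and for a lift $\ell(x)\le2\pi(x)$.

## III. CONVERGENCE RATE OF MIXED PROCESSES

In this section $G$ is embedded in a closed orientable surface of genus $g$, and $(X_i)_{i\in\mathbb Z}$ is a stationary routed chain on $G$. Transition $i$ is the step from $X_i$ to $X_{i+1}$.

We start with the classical intersection form. For $u,v\in\mathbb R^d$ let
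$$\omega(u,v)=\tfrac12\sum_{i<l}(u_iv_l-u_lv_i),\qquad\text{so that}\quad|\omega(u,v)|\le\tfrac12\|u\|_1\|v\|_1.\tag{3}$$
If $u$ has sum zero and partial sums $S_l=u_1+\dots+u_l$, then
$$\omega(u,v)=\sum_l v_l\,\frac{S_{l-1}+S_l}{2}.\tag{4}$$

Let $J,J'$ be circulations on a multigraph embedded in the surface. Define $\omega_x(J,J')$ by applying $\omega$ to their outward flows at node $x$, listed counterclockwise. Call $J$ a *boundary* if there is a function $\psi$ on the faces such that the flow on each directed edge is $\psi(\text{left})-\psi(\text{right})$. The boundaries are the null-homologous circulations, so they have codimension at most $2g$ among all circulations.

**Lemma 1:** If $J$ is a boundary and $J'$ is a circulation, then $\sum_x\omega_x(J,J')=0$.

*Proof:* At $x$, the partial sums of $J$ are the values of $\psi$ on the surrounding faces, up to a common constant. The constant drops out of (4), since the outward flows of $J'$ sum to zero. Each end of an edge therefore contributes its outward $J'$-flow times the average of $\psi$ on the two sides of the edge. The two ends cancel. $\square$

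Fix the parameters
$$r=2g+3,\qquad \varepsilon=\frac1{120r^3},\qquad m=\lceil4\tau/\varepsilon\rceil,\qquad t=4m/\varepsilon^2.$$
Then $t\le C_g\tau$. In Lemmas 2–4 we assume
$$t\ell_*\le\varepsilon.\tag{5}$$
Given a set $B$ of nodes, call a transition *marked* if its route meets $B$.

**Lemma 2:** There is a connected set $B$ such that $m$ consecutive transitions include a marked one with probability at most $2\varepsilon$, while $t$ consecutive transitions do so with probability at least $1-\varepsilon$.

*Proof:* Let $p$ be the first probability. Grow a connected set from $\emptyset$ to $V$, one node at a time. Each node increases $p$ by at most $m\ell_*\le\varepsilon$, so we may stop with $\varepsilon\le p\le2\varepsilon$.

Let $z_j$ be the probability that $j$ consecutive transitions are unmarked. For $0\le i<m$, consider the event that transitions $-j,\dots,-1$ are unmarked and one of $i,\dots,i+m-1$ is marked. Its probability is at most $z_j-z_{j+2m}$. By the Markov property it equals $\langle v,P^iu\rangle$, where $u,v$ take values in $[0,1]$ and have means $p,z_j$. Averaging over $i$ and applying (2) gives
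$$z_j-z_{j+2m}\ge z_jp-\tfrac\varepsilon2\sqrt{z_jp}.$$
The right side is at least $\varepsilon^2/2$ whenever $z_j\ge\varepsilon$. Hence $z_t\le\varepsilon$. $\square$

Fix this $B$, and contract a spanning tree of it to a single node $o$. The half-edges at $o$ will be called *ports*. They are cyclically ordered.

An *excursion* is a sequence of states $\gamma=(\xi_0,\dots,\xi_{h+1})$, $h\ge1$, whose first and last transitions are its only marked ones, and whose *inner states* $\xi_1,\dots,\xi_h$ lie outside $B$. Let $\Lambda(\gamma)$ be the stationary probability of this sequence. We use two properties of $\Lambda$.

- Each visit to a state outside $B$ is an inner visit of exactly one excursion. Hence sums of inner visit counts against $\Lambda$ are stationary probabilities.
- Given its first transition, an excursion is a run of $P$ stopped at the next marked transition. Read backward, it is such a run of the reversed chain.

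Follow the routes of $\gamma$ from the last node of $B$ on its first route to the first node of $B$ on its last route. After contraction this is a closed walk through $o$. Let $J_\gamma$ be the unit circulation along it. A finitely supported real function $\alpha$ on excursions is *admissible* if
$$|\alpha|\le t,\qquad\sum_\gamma|\alpha(\gamma)|\Lambda(\gamma)\le1.$$
Its *current* is $J_\alpha=\sum_\gamma\alpha(\gamma)\Lambda(\gamma)J_\gamma$. The next lemma shows that mixing forces two such currents to cross.

**Lemma 3:** There are admissible $\alpha,\alpha'$ with
$$\sum_{x\notin B}|\omega_x(J_\alpha,J_{\alpha'})|\ge\frac1{8r^3}.\tag{6}$$

*Proof:* Let $U$ be uniform on $\{0,\dots,m-1\}$ and independent of the chain. If $X_0$ lies outside $B$ and one of the transitions $-t,\dots,-1$ is marked, let $Y$ be the port through which the walk last left $B$ before time $0$. If $X_U$ lies outside $B$ and one of the transitions $U,\dots,U+t-1$ is marked, let $Z$ be the port through which it first enters $B$ after time $U$. Otherwise these variables take a dummy value.

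Let $A$ be the event that $Y$ and $Z$ are ports and transitions $0,\dots,U-1$ are unmarked. Lemma 2 gives $\Pr(A^c)\le4\varepsilon$. On $A$, one excursion $\Gamma$ contains both times $0$ and $U$, and it runs from $Y$ to $Z$. Its first transition has at most $t$ possible indices, so $\Pr(A,\Gamma=\gamma)\le t\Lambda(\gamma)$. Consequently, for every function $f$ on the ports with $|f|\le1$,
$$J^f=\mathbb E[\mathbf 1_A\,f(Z)\,J_\Gamma]$$
is the current of an admissible weight. Set $f=0$ at the dummy value.

Let $\nu$ be the law of $Z$ restricted to the ports, and suppose $\nu(f)=0$. For any set $I$ of ports, the Markov property and (2) give
$$\big|\mathbb E[\mathbf 1_{Y\in I}f(Z)]\big|\le2\tau/m\le\varepsilon.$$
The outward flow of $J^f$ through $I$ is $u(I)=\mathbb E[\mathbf 1_Af(Z)(\mathbf 1_{Y\in I}-\mathbf 1_{Z\in I})]$. Therefore $|u(I)+(f\nu)(I)|\le5\varepsilon$. Also $\|u\|_1\le2$ and $\|f\nu\|_1\le1$. For two such functions $f,f'$, applying (4) in each argument now gives
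$$|\omega_o(J^f,J^{f'})-\omega(f\nu,f'\nu)|\le15\varepsilon.\tag{7}$$

The measure $\nu$ has mass at least $1-4\varepsilon$, and its atoms are at most $t\ell_*\le\varepsilon$. So the ports can be split into consecutive arcs $I_1,\dots,I_r$ with $\nu(I_i)\ge1/(2r)$. To a zero-sum vector $a\in\mathbb R^r$, associate the function $f$ equal to $a_i/\nu(I_i)$ on $I_i$. Terms within one arc cancel in (3), so $\omega(f\nu,f'\nu)=\omega(a,a')$.

Requiring $J^f$ to be a boundary imposes at most $2g$ linear conditions on $a$. Choose a solution with $\max_i|a_i|=1/(2r)$. Since $r$ is odd, each $2a_i$ is an alternating sum of the $r$ cyclic sums $a_l+a_{l+1}$. Hence $|a_l+a_{l+1}|\ge1/r^2$ for some $l$. Let $a'$ equal $1/(2r)$ at $l+1$, equal $-1/(2r)$ at $l$, and vanish elsewhere. Then $|f|,|f'|\le1$, and (4) gives
$$|\omega(a,a')|=\frac{|a_l+a_{l+1}|}{4r}\ge\frac1{4r^3}.$$
By (7), $|\omega_o(J^f,J^{f'})|\ge1/(8r^3)$. Lemma 1 yields (6). $\square$

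We next compare an admissible current with the stationary one. Let $x\notin B$ be a non-transit node with $\pi(x)>0$. Each time step spent at $x$ has an exit edge and an entry edge, where we use a symbol $\emptyset$ if the route is trivial. Let $Q_x^+(e)$ be the stationary probability of being at $x$ with exit edge $e$, and let $Q_x^-(e)$ be the same with entry edge $e$. Let $n_x^\pm(e)$ be the corresponding counts of inner visits, summed against $\alpha\Lambda$. Then $|n_x^\pm|\le tQ_x^\pm$, and
$$\sum_en_x^+(e)=\sum_en_x^-(e)=\rho(x)\pi(x)$$
for a number $\rho(x)$ with $|\rho(x)|\le t$. Omitting terms with zero denominator, define
$$W^\pm(x)=\sum_e\frac{\big(n_x^\pm(e)-\rho(x)Q_x^\pm(e)\big)^2}{Q_x^\pm(e)}=\sum_e\frac{n_x^\pm(e)^2}{Q_x^\pm(e)}-\rho(x)^2\pi(x).\tag{8}$$

**Lemma 4:** Let $\alpha$ be admissible.

(i) The sum of $W^++W^-$ over the plain nodes outside $B$ is at most $2t$.

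(ii) For a lift whose set of steering nodes is $D$, the sum of $W^++W^-$ over all nodes outside $B$ is at most $3t+2t^2\pi(D)$.

*Proof:* Let $S$ be a set of non-transit nodes outside $B$ at which the law of the exit edge does not depend on the state. For $x\in S$ put $\varphi_x(e)=n_x^+(e)/Q_x^+(e)-\rho(x)$. This function has mean zero under the exit law at $x$. Let $M(\gamma)$ be the sum of $\varphi_x(\text{exit edge})$ over the inner visits of $\gamma$ to $S$.

Under $\Lambda$, the summands are bounded martingale differences, and the length of an excursion has an exponential tail. Hence
$$\sum_\gamma M^2\Lambda=\sum_{x\in S}\sum_eQ_x^+(e)\varphi_x(e)^2=\sum_{x\in S}W^+(x).$$
We also have
$$\sum_\gamma\alpha M\Lambda=\sum_{x\in S}\sum_en_x^+(e)\varphi_x(e)=\sum_{x\in S}W^+(x).$$
The Cauchy–Schwarz inequality gives
$$\sum_{x\in S}W^+(x)\le\sum_\gamma\alpha^2\Lambda\le t.\tag{9}$$
Plain nodes have a single state, so (9) applies to them for both the chain and its reversal. This proves (i).

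For (ii), use (9) outside $D$ and $W^+(x)\le t^2\pi(x)$ on $D$. This gives $\sum W^+\le t+t^2\pi(D)$. Now expand $\sum(W^--W^+)$ by the last expression in (8). Moves with both ends outside $B$ cancel, and moves into $B$ contribute nonpositive terms. Each excursion has one move out of $B$, so these moves contribute at most $t\sum|\alpha|\Lambda\le t$. Thus $\sum W^-\le\sum W^++t$. $\square$

Combining Lemmas 3 and 4 gives the crossing inequality.

**Theorem 1:** Let $G$ be embedded in an orientable surface of genus $g$. Every routed chain on $G$ satisfies
$$\frac1\tau\le C_g\Big(\ell_*^{2/3}+\Big(\sum_{x\text{ not plain}}\ell(x)^2\Big)^{1/2}\Big).\tag{10}$$
Every lift on $G$ whose set of steering nodes is $D$ satisfies
$$\frac1\tau\le C_g\big(\ell_*^{2/3}+\ell_*^{1/2}\pi(D)^{1/4}\big).\tag{11}$$

*Proof:* If (5) fails, then $1/\tau\le C_g\ell_*$ and both bounds hold. Otherwise take $\alpha,\alpha'$ from Lemma 3.

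At a non-transit node $x\notin B$, the outward flow of $J_\alpha$ on the incident edges is
$$n_x^+-n_x^-=\rho(x)\,q_x+\delta_x,\qquad q_x=Q_x^+-Q_x^-.$$
Here $\|q_x\|_1\le2\pi(x)$, and Cauchy–Schwarz gives $\|\delta_x\|_1^2\le2\pi(x)\big(W^+(x)+W^-(x)\big)$. The flow of $J_{\alpha'}$ decomposes in the same way, with the same $q_x$. Since $\omega(q_x,q_x)=0$,
$$|\omega_x(J_\alpha,J_{\alpha'})|\le t\pi(x)\big(\|\delta_x\|_1+\|\delta'_x\|_1\big)+\tfrac12\|\delta_x\|_1\|\delta_x'\|_1.$$
Suppose that, on a set $S$ of such nodes, $\sum_S\|\delta_x\|_1^2/\pi(x)\le\Delta$ for both weights. Since $\sum\pi(x)^3\le\ell_*^2$, we obtain
$$\sum_{x\in S}|\omega_x(J_\alpha,J_{\alpha'})|\le2t\ell_*\sqrt\Delta+\tfrac12\ell_*\Delta.\tag{12}$$

For (10), let $S$ be the plain nodes outside $B$. Lemma 4(i) allows $\Delta=4t$. At any other node outside $B$, both currents have $\ell^1$ norm at most $2t\ell(x)$. This is because a route uses at most two edges at $x$, and the closed walks of distinct excursions use disjoint portions of the trajectory. By (3), (6) and (12),
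$$\frac1{8r^3}\le6t^{3/2}\ell_*+2t^2\sum_{x\text{ not plain}}\ell(x)^2.$$

For (11), let $S$ contain every node outside $B$ with positive mass. Lemma 4(ii) allows $\Delta=6t+4t^2\pi(D)\le10t^2$, so
$$\frac1{8r^3}\le4t\ell_*\sqrt{6t+4t^2\pi(D)}.$$
Both claims follow from $t\le C_g\tau$. $\square$

**Corollary 1:** If a graph with $N$ nodes supports an irreducible doubly stochastic chain with relaxation time $\tau\le cN^{2/3}$, then its crossing number is at least $c(N/\tau)^2$.

*Proof:* Take an optimal plane drawing and place a new node at each of its $K$ crossings. This gives a routed chain in which the original nodes are plain and all loads are at most $4/N$. By (10), $1/\tau\le C(N^{-2/3}+\sqrt K/N)$. $\square$

For comparison, the bisection width inequality [11] for bounded-degree graphs has an error term of order $N$. It can therefore give a bound of order $(N/\tau)^2$ only when $\tau=O(\sqrt N)$.

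## IV. PERFORMANCE-COMPLEXITY ANALYSIS

We now build chains that attain Theorem 1. The walk circulates along long parallel lanes and is shuffled among them once per lap. Rare switching between directed lanes goes back to [3], and long directed paths with few interconnections appear in [14].

Let $n$ be large and $0\le k\le n^2$. Set
$$b=32\Big\lceil\frac{n}{\max\{n^{2/3},\sqrt k\}}\Big\rceil,\qquad w=\Big\lfloor\frac n{2b}\Big\rfloor,\qquad T=b^2w=\Theta\big(\min\{n^{4/3},n^2/\sqrt k\}\big).$$
Select $bw$ rows and $bw$ columns of the $n\times n$ grid, including the outermost ones, with consecutive gaps of 2 or 3. Their intersections are *hubs*, and the paths between neighboring hubs are *links*. Group the hubs into $b\times b$ *blocks* of size $w\times w$.

**The track.** Group the blocks into $2\times2$ squares. Walking around a spanning tree of the squares gives a Hamiltonian cycle through the blocks. We use the following tree. Assign to each quadrant a different side of the grid that it touches. In each quadrant, take as a spine the line of squares farthest from the assigned side. Attach $b/8$ hooks to the spine. Each hook runs out to that side along one line and returns along the next, stopping just before the spine. Join the four spines by three edges at the center. The resulting cycle has two properties.

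- (P1) At least $b^2/4$ blocks are traversed straight and horizontally.
- (P2) Along each side of the grid there are $b/8$ blocks, one per hook, traversed straight and parallel to that side. Along the cycle, consecutive ones are separated by at least $b/4$ straight blocks.

Fill each block with $w$ parallel paths, straight or nested L-shaped according to the cycle. They join into $w$ disjoint directed *lanes* through all the hubs. A *lap* begins whenever the walk arrives along a lane at the first hub of a fixed turning block.

**The chain.** Give each node mass 1, shared equally among its states. We specify a balanced flow between states. A transition probability is the flow divided by the mass of the starting state, and the remaining probability is used for holding. The resulting chain is uniform. Each lane edge carries flow $1/20$, and the lanes are shuffled in one of two ways.

*(a) Rungs, if $k\le n^{4/3}$.* In every straight block, consider each link joining adjacent lanes. If it has $l$ edges, each of them carries flow $l/20$ in both directions. There are no memory nodes.

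*(b) Elevators, if $k>n^{4/3}$.* Choose one horizontal straight block. On each of its $w$ columns of hubs, add a closed route of flow $1/20$ that goes up the column and back down. A node has one state for each passage of a lane or elevator through it. At each hub, the lane and the ascending passage, endpoints included, exchange a fraction $1/w$ of their outgoing flows. There are at most $(3w)^2\le k$ memory nodes.

In both cases, attach the unused nodes by a forest whose components have bounded size and contain one used node each. This is possible because every node is within distance 2 of a hub. Each forest edge carries flow $\eta=1/(20T)$ in both directions, and is attached to a fixed state at a used endpoint. For every horizontal lane link below the top row, include the edge from one of its inner nodes to the unused node above it.

All outflows are smaller than the corresponding masses. The state at a memory node is determined by the last edge traversed, so this is a mixed vertex-edge process.

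**Lemma 5:** The chain just defined has the following properties.

(i) From every state, the next lap begins within expected time $CT$.

(ii) Given the lane in which a lap begins, the next lap begins in any prescribed lane with probability at least $c/w$.

(iii) It is irreducible and $t_{\rm mix}\le CT$.

*Proof:* (i) At most $O(T)$ lane edges remain before the next lap. In case (a), the expected number of rung moves per lane link is $O(1)$. In case (b), the expected number of elevator rides is $O(1)$, and each has $O(w)$ moves in expectation. So the expected time spent at used nodes is $O(T)$. Each such step enters the forest with probability $O(\eta)$, and a stay in the forest has expected length $O(1/\eta)$ from any start.

(ii) In case (a), a walk at a hub enters a given rung with probability $l/20$, and then crosses it with probability $1/l$. Advancing, crossing to the left and crossing to the right thus have equal weights, when available. Equivalently, at each straight cross-section the lane index takes an independent geometric number of steps, with mean 4, of the lazy reflecting walk on $\{1,\dots,w\}$. Over $d$ cross-sections it takes at least $d$ steps, except with probability $O(1/d)$. Standard estimates for this walk show that the kernel $K_d$ across $d$ cross-sections is doubly stochastic and satisfies
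$$K_d(i,j)\le C\big(d^{-1/2}+w^{-1}\big),\qquad K_d(i,j)\ge c/w\quad\text{for }d\ge w^2.\tag{13}$$
By (P1), a lap has at least $T/4\ge w^2$ straight cross-sections.

In case (b), the walk can reach any prescribed lane by taking exactly one of the $w$ elevators, for at most one round. This has probability at least $w\cdot w^{-2}(1-1/w)^{2w}\ge1/(16w)$.

(iii) Start two copies at arbitrary states, and let each reach the beginning of a lap. By (i), (ii) and Markov's inequality, they can be coupled so that, with probability at least $c$, their following laps begin in the same lane and both begin before time $C_1T$.

From those two times on, give the copies the same trajectory until it first enters the forest. By (P1), a lap offers at least $cT$ opportunities to enter, each with probability at least $c/T$. So with probability at least $c$, entry occurs within $C_2T$ steps. The earlier copy then holds at that forest node for $C_1T$ steps with probability at least $(1-4\eta)^{C_1T}\ge c$. In this event the later copy joins it, and we run them together afterward.

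The laws of the two copies at time $CT$ are therefore within total variation distance $1-c$. Submultiplicativity of this distance [15] gives the mixing bound. The stationary law is unique and has full support, so the chain is irreducible. $\square$

**Theorem 2:** Let $n\ge3$ and $0\le k\le n^2$. Among uniform lifts on the $n\times n$ grid or torus with at most $k$ memory nodes, the optimal mixing time and the optimal relaxation time are both
$$\Theta\big(\min\{n^{4/3},\ n^2/\sqrt k\}\big).$$
This order is attained by a process whose memory nodes remember only the last edge.

*Proof:* All loads are at most $2/n^2$, and at most $k$ nodes are not plain. Thus (10) gives $1/\tau\le C(n^{-4/3}+\sqrt k/n^2)$. Lemma 5 gives the upper bound on $t_{\rm mix}$, and (1) connects the two times. For bounded $n$, a lazy symmetric walk suffices. $\square$

A memoryless node erases whatever the walk knew on arrival. If nodes instead pass this information on without acting on it, a few steering nodes become more useful. The optimal design then consists of clusters joined by gateways, as in the architecture of [1].

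**Theorem 3:** Let $n\ge4$ be a power of two and $0\le k\le n^2$. Among uniform lifts on the $n\times n$ torus with at most $k$ steering nodes, the optimal mixing time and the optimal relaxation time are both
$$\Theta\big(\min\{n^{4/3},\ n^{3/2}/k^{1/4}\}\big).$$

*Proof:* The lower bound is (11), with $\ell_*\le2/n^2$ and $\pi(D)\le k/n^2$. If $k\le Cn^{2/3}$ or $n$ is bounded, the upper bound follows from Theorem 2 with no memory nodes. For larger $k$ we proceed in four steps.

*One cluster.* Use construction (a) on an $L\times L$ grid, where $L$ exceeds a large constant $L_0$. Its parameters satisfy $w=\Theta(L^{2/3})$, $b=\Theta(\sqrt w)$ and $T=\Theta(w^2)$. In each block from (P2), call every $\lceil\sqrt w\rceil$-th hub on the side of the grid a *gateway*. Each side has $\Theta(w)$ gateways.

Fix a side, and begin a lap in a uniformly random lane. Let $R$ count the gateways on this side that are entered along their lane during the lap. Then $\mathbb ER=\Theta(1)$. By (13) and (P2), given that one gateway is counted, the expected number counted later is at most
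$$C\sum_{i\le\sqrt w}(i\sqrt w)^{-1/2}+C\sqrt w\sum_{i\le b}(ibw)^{-1/2}=O(1).$$
Hence $\mathbb ER^2=O(1)$ and $\Pr(R>0)\ge c$. Together with Lemma 5(i) and (ii), this shows that the gateways of any given side are hit within expected time $O(T)$ from every start.

*The network.* Take $L\le n/2$ a power of two, and put $s=n/L$. Tile the torus with $s\times s$ copies of the cluster, with adjacent copies being mirror images. The walk carries a header in $\{-s,\dots,s\}^2$, which records the displacement, in clusters, that it still has to make. The horizontal displacement is made first.

The walk follows the cluster chain, with one exception. At a gateway on the side that it must cross next, probability $1/4$ is moved from holding to stepping across to the mirror gateway. The header is updated upon crossing. While the header is zero, it is redrawn uniformly with probability $1/(sT)$ per step, independently of the motion. Only gateways steer, and there are $O(s^2w)=O(n^2L^{-4/3})$ of them.

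*Mixing.* A trip requires at most $2s$ crossings, so it takes expected time $O(sT)$. A redraw selects each destination cluster with probability at least $c/s^2$. Two copies can therefore be coupled so that, with probability at least $c$, both finish a trip to the same cluster by time $CsT$. With probability at least $c$, neither redraws before time $CsT+C'T$. Conditionally on this, both follow the same cluster chain for at least $C'T$ steps, and Lemma 5(iii) lets us couple them. So there is a unique recurrent class, to which we restrict the chain, and $t_{\rm mix}=O(sT)=O(nL^{1/3})$.

*Uniformity.* The dynamics are invariant under reflection in any cluster boundary, with the corresponding sign change in the header. The unique stationary law is therefore invariant too. It follows that the stationary flows in the two directions of each edge between clusters are equal. Thus the node marginal is stationary for each cluster chain, and so is uniform within each cluster. The reflections act transitively on the clusters, so the lift is uniform.

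Finally, choose the smallest power of two $L\ge L_0$ for which our $O(n^2L^{-4/3})$ bound on the number of gateways is at most $k$. Then $L=O((n^2/k)^{3/4})$, and $t_{\rm mix}=O(n^{3/2}/k^{1/4})$. $\square$

Theorems 2 and 3 separate two costs of an edge process. Memory confined to $k$ nodes begins to help at $k\approx n^{4/3}$, and beyond that point the mixing time falls as $k^{-1/2}$. With a header carried everywhere, steering begins to help at $k\approx n^{2/3}$, but the time falls only as $k^{-1/4}$. In both models, mixing in $O(n)$ steps requires $k=\Omega(n^2)$.

## V. CONCLUSIONS

We determined, up to constant factors, the best mixing time of a mixed vertex-edge process on the grid and torus as a function of the number of memory nodes. We did the same for steering nodes on tori whose side is a power of two. The lower bounds follow from an inequality that limits how much two families of Markov trajectories can cross, and they require neither reversibility nor bounded degree.

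The results concern iterations with nonnegative weights, and do not restrict accelerated schemes with signed weights such as [16]. The sharp dependence on the genus and the optimal tradeoff on general graphs remain open.

## REFERENCES

[1] Y. Zhang and H. Dai, "Structured variational methods for distributed inference: convergence analysis and performance-complexity tradeoff," *IEEE International Symposium on Information Theory*, 2009.

[2] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inform. Theory*, vol. 52, no. 11, 2006.

[3] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[4] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing," *ACM Symposium on Theory of Computing*, 1999.

[5] W. Li and H. Dai, "Accelerating distributed consensus via lifting Markov chains," *IEEE International Symposium on Information Theory*, 2007.

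[6] K. Jung, D. Shah and J. Shin, "Distributed averaging via lifted Markov chains," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[7] S. Apers, F. Ticozzi and A. Sarlette, "Lifting Markov chains to mix faster: limits and opportunities," arXiv:1705.08253.

[8] S. Roch, "Bounding fastest mixing," *Electron. Commun. Probab.*, vol. 10, 2005.

[9] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[10] E. Bruè, M. Coti Zelati and E. Marconi, "Enhanced dissipation for two-dimensional Hamiltonian flows," arXiv:2211.14057.

[11] J. Pach, F. Shahrokhi and M. Szegedy, "Applications of the crossing number," *Algorithmica*, vol. 16, 1996.

[12] P. Biswal, J. R. Lee and S. Rao, "Eigenvalue bounds, spectral partitioning, and metrical deformations via flows," *J. ACM*, vol. 57, 2010.

[13] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

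[14] B. Gerencsér and J. M. Hendrickx, "Improved mixing rates of directed cycles by added connection," *J. Theoret. Probab.*, vol. 32, 2019.

[15] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times*, American Mathematical Society, 2008.

[16] P. Rebeschini and S. Tatikonda, "Accelerated consensus via min-sum splitting," arXiv:1706.03807.
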